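# The Value of δ in Locally Differentially Private Data Collection and Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy (LDP) lets an untrusted aggregator learn from data that users randomize themselves. The relaxed notion of $(\epsilon,\delta)$-LDP is adopted in the hope of higher accuracy, but beyond binary data there has been no general account of how much accuracy $\delta$ can buy. We give one that is sharp as $\delta\to0$. For every $(\epsilon,\delta)$-LDP mechanism on a finite domain, there is a pure mechanism with the same $\epsilon$ and the following property. Reporting the true record with probability $\delta$, and running the pure mechanism otherwise, retains a $1-O(\delta^{1/4})$ fraction of the original mechanism's Fisher information, Kullback–Leibler divergence, Hellinger divergence and mutual information. This holds simultaneously for all input distributions, with a constant independent of the domain and of $\epsilon$. The loss is $O(\sqrt\delta)$ when $\epsilon$ is bounded away from zero. Hence the optimal utility under $(\epsilon,\delta)$-LDP is asymptotically the optimal utility under $\epsilon$-LDP plus $\delta$ times the non-private utility. We derive consequences for numeric attributes, categorical attributes and correlated users.

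## 1. Introduction

Service providers collect statistics from users who need not trust them. Local differential privacy [2, 3] protects such users by having each of them randomize her record before sending it. Under pure $\epsilon$-LDP, changing the record changes the probability of any event by a factor of at most $e^\epsilon$. The approximate notion, $(\epsilon,\delta)$-LDP, also allows an additive slack $\delta$ [4].

Wang, Zhao, Yang and Ren [1] asked how to turn this slack into accuracy. They observed that Gaussian noise uses it poorly. They then designed mechanisms for numeric and categorical attributes by adjusting the response probabilities of pure mechanisms. Their work raises a general question: for a given task, what is the best use of $\delta$, and how much is gained?

One use is always available. Given an $\epsilon$-LDP mechanism $\mathcal P$, let $\mathcal P^\delta$ disclose the record with probability $\delta$ and run $\mathcal P$ otherwise. For binary data this is optimal [5]. On larger domains the privacy constraint is imposed separately on each pair of inputs, so a mechanism can spend its slack on different outputs for different pairs. Such mechanisms can be far from every post-processing of every $\mathcal P^\delta$ (Section 4.4).

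We prove that this freedom has asymptotically no statistical value. Let $U$ denote Fisher information, Kullback–Leibler (KL) divergence, $\chi^2$ divergence, squared Hellinger distance or mutual information. Let $\mathrm{id}$ be the mechanism that reports the raw record. The paper makes three contributions.

- First, for every $(\epsilon,\delta)$-LDP mechanism $\mathcal M$ there is a single $\epsilon$-LDP mechanism $\mathcal P$ such that
$$U(\mathcal M)\le(1+\gamma)\big[(1-\delta)U(\mathcal P)+\delta\,U(\mathrm{id})\big],\qquad \gamma=C\min\Big\{\sqrt{\tfrac{\delta}{1-e^{-\epsilon}}},\ \delta^{1/4}\Big\},\tag{1}$$
for all these utilities and all input distributions. Here $C$ is an absolute constant, and the bracket equals $U(\mathcal P^\delta)$.
- Second, the gain from $\delta$ is at most linear. Some $\epsilon$-LDP mechanism $\mathcal P'$ satisfies $U(\mathcal M)\le U(\mathcal P')+O(\delta)\,U(\mathrm{id})$, with no loss in $\epsilon$ or in the coefficient of $U(\mathcal P')$.
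- Third, optimality results for these utilities transfer from pure to approximate LDP. For example, we obtain a polynomial-time, $(1+\gamma)$-optimal mechanism for testing between any two categorical distributions.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the two bounds, Section 5 applies them, and Section 6 concludes. The two longer lemmas are proved in the appendix.

## 2. Related Work

Optimal pure mechanisms are well studied. Kairouz *et al.* [5] reduced their design to a linear program over staircase mechanisms. Sharp results are known for distribution estimation [6], mean estimation on the sphere [7] and regular parametric models [8]. Ghazi *et al.* [9] recently gave an $O(k^3)$-time algorithm for the optimal pure mechanism in binary hypothesis testing on $k$ symbols.

Less is known when $\delta>0$. Kairouz *et al.* [5] solved the binary case and noted that their techniques for pure LDP do not generalize. Pensia *et al.* [10] used $\mathcal P^\delta$ to bound the sample complexity of testing from above. Even for $\epsilon=0$, the extreme mechanisms have been described only for small alphabets [11].

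Two kinds of general converse are available. The first converts an approximate mechanism into a pure one [12, 13, 14]. The conversion in [14], for instance, doubles $\epsilon$ and moves each report by $O(\delta)$ in total variation. This changes leading constants, and it gives no control over $N$ reports once $N\delta$ is large. The second kind bounds the contraction of divergences [15, 16]. These bounds do not determine the optimum for a given instance, and Nuradha *et al.* [16] list the effect of $\delta$ on statistical tasks as a direction for further study.

Our results are comparisons in the *less noisy* order of Körner and Marton [17]. We pass from quadratic quantities to other divergences as Makur and Polyanskiy do [18]. The case $\epsilon=0$ of (1) is known, with $\gamma=0$, since an erasure channel that transmits with probability $\delta$ is less noisy than any channel with Dobrushin coefficient $\delta$ [19].

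## 3. Preliminaries

Records lie in a finite set $\mathcal X$ until Section 5. We fix $\epsilon>0$ and $\delta\in[0,1]$, and write
$$\lambda=e^\epsilon,\qquad \theta=1-1/\lambda,\qquad \kappa=1/(\lambda-1).$$
Then $1+\kappa=\lambda\kappa=1/\theta$ and $\sum_{n<0}\lambda^n=\kappa$. For a measure $\pi$ and a function $f$, we write $\pi(f)$ for the integral and $\pi f$ for the measure with density $f$. Positive and negative parts are $f_+$ and $f_-$. We set $0/0=0$.

### 3.1 Local Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ satisfies $(\epsilon,\delta)$-LDP if
$$\mathbb P[\mathcal M(x)\in\mathcal Y]\le\lambda\,\mathbb P[\mathcal M(x')\in\mathcal Y]+\delta$$
for all inputs $x,x'$ and all events $\mathcal Y$. It satisfies $\epsilon$-LDP if this holds with $\delta=0$.

The output space is arbitrary. Let $L_y(x)$ be the density of $\mathcal M(x)$ at $y$ with respect to a finite dominating measure $dy$. Definition 1 is equivalent to
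$$\int\big(L_y(x)-\lambda L_y(x')\big)_+\,dy\le\delta\quad\text{for all }x,x'.\tag{2}$$

### 3.2 Measures of Utility

A *direction* is a pair $(\pi,f)$, where $\pi$ is a distribution on $\mathcal X$ and $\pi(f)=0$. For $L:\mathcal X\to[0,\infty)$, put
$$G(L)=\frac{\pi(Lf)^2}{\pi(L)}=\sup_{a\in\mathbb R}\big[2a\,\pi(Lf)-a^2\pi(L)\big].\tag{3}$$
The function $G$ is positively homogeneous and subadditive, and $G(L)\le\pi(Lf^2)$. With $X\sim\pi$ and $Y=\mathcal M(X)$, define
$$I_{\mathcal M}(\pi,f)=\int G(L_y)\,dy=\mathbb E\big[\mathbb E[f(X)\mid Y]^2\big].$$
In particular $I_{\mathcal M}(\pi,f)\le I_{\rm id}(\pi,f)=\pi(f^2)$.

**Definition 2.** An *information utility* is a functional $U(\mathcal M)$ obtained by integrating $I_{\mathcal M}(\pi,f)$ against a fixed nonnegative measure on directions.

The standard utilities have this form. Write $\mathcal M\pi$ for the output law when the input has law $\pi$.

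1. *Fisher information.* If a parametric model has law $\pi$ and score vector $s$ at some parameter, the Fisher information matrix of the report satisfies $v^{\top}F_{\mathcal M}v=I_{\mathcal M}(\pi,v^\top s)$.
2. *$\chi^2$ divergence.* If $\mu\ll\pi$, then $\chi^2(\mathcal M\mu\|\mathcal M\pi)=I_{\mathcal M}(\pi,\mu/\pi-1)$.
3. *KL and Hellinger divergences.* Let $\pi_u=(1-u)\pi+u\mu$ and $f_u=(\mu-\pi)/\pi_u$. Then
$$\mathrm{KL}(\mathcal M\mu\|\mathcal M\pi)=\int_0^1(1-u)\,I_{\mathcal M}(\pi_u,f_u)\,du.$$
The squared Hellinger distance has the same form, with a weight proportional to $\sqrt{u(1-u)}$. Both identities follow by integrating $(p-q)^2/(up+(1-u)q)$ against the weight.
4. *Mutual information.* If $W$ is jointly distributed with $X$, then $I(W;Y)$ is an average of KL divergences.

### 3.3 Existing Constructions

Let $T$ be the nonempty compact polytope of vectors $t=(t_S)_{S\subseteq\mathcal X}\ge0$ with $\sum_St_S(\kappa+\mathbf 1_S)\equiv1$. The staircase mechanism $\mathcal P_t$ of [5] outputs $S$ on input $x$ with probability $t_S(\kappa+\mathbf 1_S(x))$. It satisfies $\epsilon$-LDP.

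For $q\in[0,1]$, the AM–GM inequality applied to $\kappa+q=\kappa(1-q)+(1+\kappa)q$ gives
$$q(1-q)\le\sinh^2(\epsilon/2)\,(\kappa+q)^2.\tag{4}$$
With $q=\pi(S)$ we have $\pi(\mathbf 1_Sf)^2\le q(1-q)\pi(f^2)$. Since $\sinh^2(\epsilon/2)=\lambda\theta^2/4$, it follows that
$$I_{\mathcal P_t}(\pi,f)\le\min\{1,\lambda\theta^2/4\}\,\pi(f^2)\le2\theta^2\pi(f^2).\tag{5}$$

The following construction appears in [5, 10].

> **Algorithm 1: the disclosure mechanism $\mathcal P^\delta$**
>
> **Input:** a record $x$, an $\epsilon$-LDP mechanism $\mathcal P$, and $\delta$.
> 1. With probability $\delta$, return $(1,x)$.
> 2. Otherwise, return $(0,\mathcal P(x))$.

It satisfies $(\epsilon,\delta)$-LDP, and $U(\mathcal P^\delta)=(1-\delta)U(\mathcal P)+\delta\,U(\mathrm{id})$.

## 4. Domination by Pure Mechanisms under $(\epsilon,\delta)$-LDP

We split each likelihood $L_y$ into geometric levels. We then show that the information carried by all levels but one can be charged to the slack in (2). The remaining level is paid for by the optimal pure mechanism.

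Throughout this section, fix an $(\epsilon,\delta)$-LDP mechanism $\mathcal M$ and finitely many directions $(\pi_j,f_j)$. The distributions $\pi_j$ may differ. Let $G_j$ be given by (3), and put
$$\mathcal G=\sum_jG_j,\qquad\sigma^2=\sum_j\pi_j(f_j^2),\qquad\psi(S)=\mathcal G(\kappa+\mathbf 1_S),\qquad V=\max_{t\in T}\sum_St_S\psi(S).$$
Thus $V=\max_t\sum_jI_{\mathcal P_t}(\pi_j,f_j)$. We assume $\sigma^2>0$, the other case being trivial. Randomized response on the sign of a nonzero $f_j$ then shows that $V>0$.

By linear programming duality, there is a signed measure $b$ on $\mathcal X$ with
$$b(\mathcal X)=V,\qquad\psi(S)\le b(\kappa+\mathbf 1_S)\quad\text{for all }S.\tag{6}$$

### 4.1 Decomposing a Mechanism into Levels

A *ladder* is a sequence $(c_n,S_n)_{n\in\mathbb Z}$ such that $c_{n+1}=\lambda c_n>0$, $S_{n+1}\subseteq S_n\subseteq\mathcal X$, and $S_n=\emptyset$ for large $n$. Its *likelihood* and its *violation* are
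$$L=\sum_nc_n\mathbf 1_{S_n},\qquad\Delta(x,x')=\sum_nc_n\mathbf 1\{x\in S_n,\ x'\notin S_{n-1}\}.$$

**Lemma 1.** *There is a finite measure on ladders, with integral written $\int$, such that*
$$\int L(x)=1,\qquad\int\Delta(x,x')\le\delta\quad\text{for all }x,x',\qquad\sum_jI_{\mathcal M}(\pi_j,f_j)\le\int\mathcal G(L).$$

**Proof.** For an output $y$ and $r\in[0,1)$, take $c_n=\epsilon\lambda^{n+r}$ and $S_n=\{L_y>\lambda^{n+r}\}$. Use the measure $dy\,dr$. The substitution $c=\lambda^{n+r}$ gives
$$\int_0^1L\,dr=\int_0^\infty\mathbf 1\{L_y>c\}\,dc=L_y,\qquad\int_0^1\Delta(x,x')\,dr=\big(L_y(x)-\lambda L_y(x')\big)_+.$$
The claims follow from (2) and (3). ∎

The next lemma is the source of the exact coefficient $\delta$ in front of $U(\mathrm{id})$.

**Lemma 2.** *There is a nonnegative measure $w$ on $\mathcal X^2$, of total mass $\sigma^2$, such that for every ladder and every $\ell\in\mathbb Z$,*
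$$\mathcal G(L)\le w(\Delta)+\Bigg(\sqrt{c_\ell\psi(S_\ell)}+\sqrt{5\sum_{n\ne\ell}c_n\psi(S_n)}\Bigg)^2.$$

**Proof.** See Appendix A.1. ∎

To control the levels $n\neq\ell$, we need a measure under which nearly empty and nearly full sets carry little information *relative to $V$*. For later use, let $\tau$ be the measure $\sum_j\pi_j\cdot\big(f_j^2+2\pi_j(f_j^2)\big)$, which has mass $3\sigma^2$.

**Lemma 3.** *Let $K=100V/\theta$. There is a probability measure $\nu$ on $\mathcal X$ such that*
$$\psi(S)\le K\min\{\nu(S),\nu(S^c)\}\ \text{ for all }S,\qquad|b|\le K\nu,\qquad\tau\le6\sigma^2\nu.$$

**Proof.** See Appendix A.2. ∎

For a ladder, write $\nu_n=\nu(S_n)$ and
$$\rho=(\nu\otimes\nu)(\Delta)=\sum_nc_n\nu_n(1-\nu_{n-1}).$$
Lemma 1 gives $\int\rho\le\delta$. Keeping only level $\ell$ yields the pure likelihood $M_\ell=c_\ell(\kappa+\mathbf 1_{S_\ell})$. Its distance from $L$ is
$$e_\ell:=\nu(|L-M_\ell|)=\sum_{n>\ell}c_n\nu_n+\sum_{n<\ell}c_n(1-\nu_n).$$
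By (6) and Lemma 3,
$$\mathcal G(M_\ell)=c_\ell\psi(S_\ell)\le b(L)+Ke_\ell,\qquad\sum_{n\ne\ell}c_n\psi(S_n)\le Ke_\ell.\tag{7}$$

It can happen that every $e_\ell$ is much larger than $\rho$. The next lemma shows that such a ladder is nearly constant, and so is too uninformative to matter.

**Lemma 4.** *Every ladder satisfies at least one of the following:*

- *(A) $e_\ell\le1202\rho$ for some $\ell$;*
- *(B) $5\sum_nc_n\psi(S_n)\le b(L)+12K\rho$.*

**Proof.** Suppose first that $\nu_n\le1/2$ for all $n$. Then $\nu(L)\le2\rho$. By Lemma 3, $\sum_nc_n\psi(S_n)\le2K\rho$ and $b(L)\ge-2K\rho$, so (B) holds.

Otherwise, shift the indices so that $\nu_0>1/2\ge\nu_1$. For $n\ge2$ we have $c_n\nu_n\le2c_n\nu_n(1-\nu_{n-1})$. For $n\le-1$ we have $c_n(1-\nu_n)\le2c_{n+1}\nu_{n+1}(1-\nu_n)$. These bounds use distinct terms of $\rho$, so
$$\sum_{n\ge2}c_n\nu_n+\sum_{n\le-1}c_n(1-\nu_n)\le2\rho.$$
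Put $u=c_1\nu_1$ and $v=c_0(1-\nu_0)$. Then $e_0\le u+2\rho$ and $e_1\le v+2\rho$. The term $n=1$ of $\rho$ gives $uv\le c_0\rho$. If $\max\{u,v\}\ge c_0/1200$, then $\min\{u,v\}\le1200\rho$, and (A) holds.

In the remaining case, since $\sum_{n\le0}c_n=c_0/\theta$,
$$e_*:=\nu(|L-c_0/\theta|)=\sum_{n\ge1}c_n\nu_n+\sum_{n\le0}c_n(1-\nu_n)\le\frac{c_0}{600}+2\rho.$$
Lemma 3 gives $\sum_nc_n\psi(S_n)\le Ke_*$ and $b(L)\ge c_0V/\theta-Ke_*=K(c_0/100-e_*)$. Hence
$$5\sum_nc_n\psi(S_n)-b(L)\le K(6e_*-c_0/100)\le12K\rho.\qquad∎$$

### 4.2 Our First Bound: the Exact Coefficient of δ

**Theorem 1.** *For every $(\epsilon,\delta)$-LDP mechanism $\mathcal M$ on a finite domain, there is an $\epsilon$-LDP mechanism $\mathcal P$ such that every information utility satisfies*
$$U(\mathcal M)\le\Big(1+1200\sqrt{\delta/\theta}\Big)^2U(\mathcal P)+\delta\,U(\mathrm{id}).\tag{8}$$
*Moreover $U(\mathcal M)\le(1+\gamma)U(\mathcal P^\delta)$, where $\gamma=C\min\{\sqrt{\delta/\theta},\delta^{1/4}\}$ and $C$ is an absolute constant.*

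**Proof.** Write $\Gamma=(1+1200\sqrt{\delta/\theta})^2$.

*Step 1: a finite list of directions.* Put $B=b(L)+1202K\rho$. We claim that every ladder satisfies $B\ge0$ and
$$\mathcal G(L)\le w(\Delta)+\big(\sqrt B+\sqrt{6010K\rho}\big)^2.$$
In case (A), this follows from Lemma 2 and (7). In case (B), apply Lemma 2 with an index $\ell$ for which $S_\ell=\emptyset$.

Lemma 1 gives $\int b(L)=V$, $\int\rho\le\delta$ and $\int w(\Delta)\le\delta\sigma^2$. By Minkowski's inequality,
$$\sum_jI_{\mathcal M}(\pi_j,f_j)\le\delta\sigma^2+\Big(\sqrt{V+1202K\delta}+\sqrt{6010K\delta}\Big)^2\le\delta\sigma^2+\Gamma V.\tag{9}$$

*Step 2: one mechanism for all directions.* Each direction defines an affine function on $T$,
$$\phi_{\pi,f}(t)=\Gamma I_{\mathcal P_t}(\pi,f)+\delta\pi(f^2)-I_{\mathcal M}(\pi,f).$$
For a probability vector $p$, apply (9) to the directions $(\pi_j,\sqrt{p_j}f_j)$. This gives $\max_t\sum_jp_j\phi_{\pi_j,f_j}(t)\ge0$. By the minimax theorem, a single $t$ makes every $\phi_{\pi_j,f_j}(t)$ nonnegative.

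The closed sets $\{\phi_{\pi,f}\ge0\}\subseteq T$ therefore have the finite intersection property. By compactness, some $t$ lies in all of them. Take $\mathcal P=\mathcal P_t$ and integrate over directions to obtain (8).

*Step 3: uniformity in $\epsilon$.* We may assume $\delta>0$. Fix a direction and omit it from the notation. By (8),
$$I_{\mathcal M}-I_{\mathcal P^\delta}\le(\Gamma-1+\delta)I_{\mathcal P}=O\big(\sqrt{\delta/\theta}+\delta/\theta\big)\,I_{\mathcal P}.$$
We have $I_{\mathcal P^\delta}\ge\max\{I_{\mathcal P},\delta I_{\rm id}\}$. Together with (5), this gives $I_{\mathcal P}\le\min\{1,2\theta^2/\delta\}\,I_{\mathcal P^\delta}$.

If $\theta\ge\sqrt\delta$, the relative excess is $O(\sqrt{\delta/\theta})$, and $\sqrt{\delta/\theta}\le\delta^{1/4}$. If $\theta<\sqrt\delta$, it is $O(\theta^{3/2}\delta^{-1/2}+\theta)=O(\delta^{1/4})$, and $\delta^{1/4}\le\sqrt{\delta/\theta}$. ∎

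**Remark 1.** The coefficient $\delta$ in (8) cannot be lowered, whatever domain-independent factor multiplies $U(\mathcal P)$. Let $\mu$ be a point mass and let $\pi$ be uniform on $k$ points. Any disclosure mechanism has KL divergence at least $\delta\ln k$. The identity has $\ln k$, and every pure mechanism has at most $\epsilon$. Now let $k\to\infty$.

### 4.3 Our Second Bound: No Loss in the Pure Term

When $\delta\,U(\mathrm{id})$ is much smaller than $U(\mathcal P)$, it is better to put all of the error in the second term. Let $w'=\sum_j(\pi_jf_j^2)\otimes\pi_j$, which has mass $\sigma^2$.

**Lemma 5.** *For every ladder and every $\ell$,*
$$\mathcal G(L)\le\mathcal G(M_\ell)+\tau(|L-M_\ell|)+2w'(\Delta).$$

**Proof.** It suffices to treat one direction, with $\ell=0$ and $c_0=1$. Put $H=(M_0-L)_+$ and $L'=M_0-H$. Subadditivity gives
$$G(L)\le G(L')+\pi\big((L-M_0)_+f^2\big).$$
Let $r=\pi(H)/\pi(M_0)$. Apply (3) to $M_0$ with $a=\pi(L'f)/\pi(M_0)$, and use $2a\,\pi(Hf)\ge-a^2\pi(H)-\pi(Hf^2)$. This yields
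$$G(M_0)\ge(1-r)^2G(L')-\pi(Hf^2)\ge G(L')-2rG(L')-\pi(Hf^2).$$
Since $M_0\ge\kappa$ and $H\le\kappa\mathbf 1_{S_{-1}^c}$, we have $r\le\pi(H)/\kappa\le\pi(S_{-1}^c)$. Also $G(L')\le\kappa\pi(f^2)+\pi(\mathbf 1_{S_0}f^2)$. Therefore
$$rG(L')\le\pi(H)\pi(f^2)+\pi(\mathbf 1_{S_0}f^2)\,\pi(S_{-1}^c).$$
The last product is the term $n=0$ of $w'(\Delta)$. Combining the three displays proves the lemma. ∎

**Theorem 2.** *For every $(\epsilon,\delta)$-LDP mechanism $\mathcal M$ on a finite domain, there is an $\epsilon$-LDP mechanism $\mathcal P'$ such that every information utility satisfies*
$$U(\mathcal M)\le U(\mathcal P')+C'\delta\,U(\mathrm{id}),$$
*where $C'$ is an absolute constant.*

**Proof.** In case (A), Lemmas 3 and 5 and inequality (7) give
$$\mathcal G(L)\le b(L)+1202(K+6\sigma^2)\rho+2w'(\Delta).$$
In case (B), Lemma 2 gives $\mathcal G(L)\le b(L)+12K\rho+w(\Delta)$. By (5), $K\le200\sigma^2$. Integrating, we obtain
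$$\sum_jI_{\mathcal M}(\pi_j,f_j)\le V+(1202\cdot206+3)\,\delta\sigma^2.$$
Step 2 of the proof of Theorem 1 now produces a single mechanism $\mathcal P'$. ∎

### 4.4 Comparison with Related Work

The conversions in [12, 13, 14] approximate the output distribution of $\mathcal M$. With $\epsilon$ unchanged, no such approximation can have error $O(\delta)$, as the following example shows.

Let $\mathcal X=\{1,\dots,k\}$, and let the outputs be ordered pairs $(i,j)$ with $i\ne j$. The output $(i,j)$ has probability $\lambda/Z$ on input $i$, probability $1/(\lambda Z)$ on input $j$, and probability $1/Z$ on every other input. Here $Z=(k-1)(k-2+\lambda+1/\lambda)$. This mechanism satisfies $(\epsilon,\delta)$-LDP with $\delta=(\lambda-1)/Z$.

Any $\epsilon$-LDP mechanism $\mathcal P$ satisfies
$$(\mathcal M-\mathcal P)_+(i,j\mid i)+\lambda\,(\mathcal P-\mathcal M)_+(i,j\mid j)\ge\delta.$$
Summing over $(i,j)$ shows that, on some input, $\mathcal M$ and $\mathcal P$ differ by at least $(k-1)\delta/(1+\lambda)$ in total variation. For fixed $\epsilon$ this is $\Theta(\sqrt\delta)$.

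Every post-processing of a disclosure mechanism $\mathcal P^{\delta'}$ is within $\delta'$ of a pure mechanism. Simulating $\mathcal M$ in this way therefore requires $\delta'=\Omega(\sqrt\delta)$. Theorem 1 matches its information, up to the factor $1+\gamma$, with $\delta'=\delta$.

## 5. Data Analysis under $(\epsilon,\delta)$-LDP

### 5.1 Optimal Utility

Let $U_{\epsilon,\delta}$ be the supremum of $U$ over all $(\epsilon,\delta)$-LDP mechanisms.

**Corollary 1.** *Let $\mathcal X$ be finite or a Borel subset of $\mathbb R^d$. Let $U$ be a utility listed in Section 3.2, or a finite sum of such utilities, with $U(\mathrm{id})<\infty$. Then*
$$(1-\delta)U_{\epsilon,0}+\delta\,U(\mathrm{id})\ \le\ U_{\epsilon,\delta}\ \le\ (1+\gamma)\big[(1-\delta)U_{\epsilon,0}+\delta\,U(\mathrm{id})\big].$$

**Proof.** Algorithm 1 gives the lower bound. Theorem 1 gives the upper bound when $\mathcal X$ is finite.

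For general $\mathcal X$, choose a distribution $\bar\pi$ that dominates the input laws involved. For mutual information, it suffices to dominate the marginal law of $X$. Take refining finite partitions that generate the Borel sets. Let $\mathcal M_n$ resample its input from $\bar\pi$ conditioned on the input's cell in the $n$th partition, using a fixed point on null cells, and then apply $\mathcal M$.

This is an $(\epsilon,\delta)$-LDP mechanism on the finite set of cells. Pure mechanisms on cells are pure mechanisms on $\mathcal X$, and revealing the cell has utility at most $U(\mathrm{id})$. So the claimed upper bound holds for $U(\mathcal M_n)$.

By martingale convergence, the resampled input laws converge in total variation, as do the signed measures $\pi f$. The same then holds for their images under $\mathcal M$. Fatou's lemma gives $U(\mathcal M)\le\liminf_nU(\mathcal M_n)$. ∎

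### 5.2 Numeric Attributes

In the setting of [1], each user holds $x\in[-1,1]^d$ and sends an unbiased estimate $x^*$. Let $v^*$ be the infimum of $\sup_x\mathbb E\|x^*\|^2/d$ over all such $(\epsilon,\delta)$-LDP mechanisms. The optimal worst-case variance per attribute lies between $v^*-1$ and $v^*$.

**Corollary 2.** *Let $X$ be uniform on $\{-1,1\}^d$, and let $U(\mathcal M)=\mathbb E\|\mathbb E[X\mid Y]\|^2$. Then $v^*=d/U_{\epsilon,\delta}$. In particular, as $\epsilon,\delta\to0$, uniformly in $d$,*
$$v^*=(1+o(1))\,\frac{4d}{\epsilon^2+4d\delta}.$$

**Proof.** Unbiasedness gives $d=\mathbb E\langle x^*,\mathbb E[X\mid x^*]\rangle$. By the Cauchy–Schwarz inequality, $v^*\ge d/U_{\epsilon,\delta}$.

Conversely, take a mechanism $\mathcal M$ on the vertices with $U(\mathcal M)>0$. Round $x$ to a vertex without bias, apply a uniformly random signed permutation, and run $\mathcal M$. Compute the posterior mean and undo the permutation. This preserves privacy. By symmetry, the result has mean $xU(\mathcal M)/d$ and expected squared norm $U(\mathcal M)$. Rescaling gives $v^*\le d/U(\mathcal M)$.

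Finally, $\tanh^2(\epsilon/2)\le U_{\epsilon,0}\le\sinh^2(\epsilon/2)$. The lower bound is randomized response on one coordinate. For the upper bound, staircase mechanisms suffice, by (9) with $\delta=0$. Bessel's inequality gives $\|\mathbb E[X\mathbf 1_S(X)]\|^2\le q(1-q)$, where $q=\mathbb P[X\in S]$, and (4) applies. Corollary 1 with $U(\mathrm{id})=d$ completes the proof. ∎

**Remark 2.** The error bound in [1, Theorem 2] has $\epsilon+2^d\delta$ where Corollary 2 gives $\sqrt{\epsilon^2+4d\delta}$. The discrepancy comes from Lemma 1 of [1], which checks the privacy inequality one output at a time. That lemma is incorrect, because the slacks in (2) add over outputs. For odd $d$ and opposite vertices, Mechanism-1 of [1] spends slack $\delta$ on each of $2^{d-1}$ outputs. Its actual additive parameter is therefore at least $2^{d-1}\delta$.

### 5.3 Categorical Attributes

Let $\mathcal X=\{1,\dots,k\}$. For frequency estimation, Theorem 1 gives $F_{\mathcal M}\preceq(1+\gamma)F_{\mathcal P^\delta}$ at all positive frequency vectors at once. Thus the Cramér–Rao bound of every linear query under $\mathcal P^\delta$ is at most $1+\gamma$ times its value under $\mathcal M$.

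For testing $\mu$ against $\pi$, let $N^*(\epsilon,\delta)$ be the least number of users, sharing one mechanism, that makes the two error probabilities sum to at most $0.1$. Let $N^*_{\rm id}$ be the same number without privacy.

**Corollary 3.** *For any distinct $\mu,\pi$ of full support, one can compute in $O(k^3)$ time an $(\epsilon,\delta)$-LDP mechanism whose Stein exponent is within a factor $1+\gamma$ of optimal. Moreover, with absolute constants,*
$$N^*(\epsilon,\delta)=\Theta\big(\min\{N^*(\epsilon,0),\ N^*_{\rm id}/\delta\}\big).$$

**Proof.** The Stein exponent is $\mathrm{KL}(\mathcal M\mu\|\mathcal M\pi)$. By [9, Corollary 3.4], an $\epsilon$-LDP mechanism that maximizes a given $f$-divergence can be computed in $O(k^3)$ time. Apply Algorithm 1 to it and use Corollary 1.

The sample complexity is, up to absolute constants, the reciprocal of the squared Hellinger distance between the output laws (see [10]). The bracket in Corollary 1 lies between $\max\{U_{\epsilon,0},\delta U(\mathrm{id})\}$ and twice this maximum. ∎

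Thus the upper bound of Pensia *et al.* [10] is tight for every such pair of distributions.

### 5.4 Correlated Users

**Corollary 4.** *Let $W,X_1,\dots,X_N$ have any joint law, with records in a finite domain. Suppose that user $i$ applies an $(\epsilon,\delta)$-LDP mechanism $\mathcal M_i$, and that each report is independently erased with probability $\gamma/(1+\gamma)$. The resulting reports carry no more mutual information about $W$ than $\mathcal P_1^\delta(X_1),\dots,\mathcal P_N^\delta(X_N)$, where $\mathcal P_i$ is given by Theorem 1.*

**Proof.** This is the standard tensorization of the less noisy order. Replace the mechanisms one user at a time, and apply the chain rule conditionally on the other reports. This conditioning changes the law of $(W,X_i)$ but not the mechanism of user $i$. Erasure divides the conditional information by $1+\gamma$, and Theorem 1 applies to every conditional law. ∎

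No condition on $N\delta$ is needed.

## 6. Conclusion

For every information utility, relaxing $\epsilon$-LDP to $(\epsilon,\delta)$-LDP is asymptotically worth the same as seeing a $\delta$ fraction of the raw records. In particular, when $\delta\,U(\mathrm{id})\ll U_{\epsilon,0}$, the relaxation brings essentially no gain and a pure mechanism is preferable.

Our constants are large and have not been optimized, so the results should be read asymptotically. The mechanism $\mathcal P$ in Theorem 1 is obtained by duality and may have exponentially many outputs. We do not know whether the factor in front of $U(\mathcal P)$ in (8) can be replaced by $1$.

## Appendix A

### A.1 Proof of Lemma 2

It suffices to treat one direction $(\pi,f)$ with $\pi(f^2)>0$. The general case follows by adding the measures $w$ and applying Minkowski's inequality.

**The measure.** Let $m=\pi(f_+)=\pi(f_-)$. Define the probability measures $\omega^\pm=\pi f_\pm/(\lambda m)+\theta\pi$, and put
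$$w=(\pi f_+^2)\otimes\omega^-+(\pi f_-^2)\otimes\omega^+.$$
This measure has mass $\pi(f^2)$ and is unchanged when $f$ is replaced by $-f$.

If $G(L)=0$, there is nothing to prove. Otherwise we may assume that $a=\pi(Lf)/\pi(L)$ is positive. By shifting and scaling, we may also assume that $\ell=0$ and $c_0=1$. Write
$$q_n=\pi(S_n),\qquad s_n=\pi(\mathbf 1_{S_n}f_-)/m,\qquad\omega_n=\omega^-(S_n)=s_n/\lambda+\theta q_n,\qquad z_n=\pi(\mathbf 1_{S_n}f).$$
The first three sequences are nonincreasing and lie in $[0,1]$. All series below converge absolutely. We have $\psi(S_n)=z_n^2/(\kappa+q_n)$. Since $z_n+ms_n=\pi(\mathbf 1_{S_n}f_+)\le m$,
$$(z_n)_+\le m(1-s_n).\tag{10}$$

**Subtracting the violation.** From $f_+^2\ge2af_+-a^2$ we obtain
$$w(\Delta)\ge\sum_nc_n(1-\omega_{n-1})\big[2a(z_n+ms_n)-a^2q_n\big].$$
Also $G(L)=\sum_nc_n(2az_n-a^2q_n)$. Hence
$$G(L)-w(\Delta)\le2a\Lambda-a^2\Omega,\tag{11}$$
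where
$$\Lambda=\sum_nc_n\big[z_n\omega_{n-1}-ms_n(1-\omega_{n-1})\big],\qquad\Omega=\sum_nc_nq_n\omega_{n-1}.$$

**Bounding $\Lambda$.** Put $\Sigma=\sum_nc_ns_n$ and $\beta=\Sigma^{-1}\sum_nc_ns_nq_{n-1}\in[0,1]$, with $\beta=0$ if $\Sigma=0$. Expanding $\omega_{n-1}$ gives
$$\Lambda=\theta\sum_nc_nz_nq_{n-1}+\Lambda'-(1-\beta)m\theta\Sigma,\qquad\Lambda'=\frac1\lambda\sum_nc_n\big[z_ns_{n-1}-ms_n(1-s_{n-1})\big].$$
We bound $\Lambda'$ in two ways. Applying (10) to its first term gives
$$\Lambda'\le\frac m\lambda\sum_nc_n(s_{n-1}-s_n)=m\theta\Sigma.$$
Shifting the index in its second term and then applying (10) gives
$$\Lambda'=\frac1\lambda\sum_nc_n\big[z_ns_{n-1}-\lambda ms_{n+1}(1-s_n)\big]\le\frac1\lambda\sum_nc_n(z_n)_+h_n,$$
where $h_n=s_{n-1}-s_{n+1}\in[0,1]$. Combine the two bounds with weights $1-\beta$ and $\beta$. The result is
$$\Lambda\le\sum_nc_n(z_n)_+\,g_n,\qquad g_n:=\theta q_{n-1}+\beta h_n/\lambda\in[0,\omega_{n-1}].\tag{12}$$

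**The level $0$.** We claim that
$$g_0^2(\kappa+q_0)\le\Omega.\tag{13}$$
Suppose $s_{-1}>0$. The number $\beta$ is a weighted average of the nonincreasing sequence $q_{n-1}$, so restricting the average to $n\le-1$ can only increase it. The restricted weights $c_ns_n$ sum to at least $\kappa s_{-1}$. Therefore
$$\kappa\beta s_{-1}\le\sum_{n\le-1}c_nq_{n-1}=\lambda\sum_{n\le-2}c_nq_n,$$
and this is trivial if $s_{-1}=0$. Since $\kappa\theta=c_{-1}$ and $h_0\le s_{-1}$, we get $\kappa g_0\le\sum_{n\le-1}c_nq_n$. Hence
$$g_0^2(\kappa+q_0)\le\omega_{-1}\sum_{n\le0}c_nq_n\le\Omega.$$

**All levels.** We claim that
$$\sum_nc_ng_n^2(\kappa+q_n)\le5\Omega.\tag{14}$$
First, $\sum_nc_ng_n^2q_n\le\Omega$ by (12). Next, $g_n^2\le2\theta^2q_{n-1}^2+2\beta h_n/\lambda^2$. The two parts satisfy
$$\kappa\theta^2\sum_nc_nq_{n-1}^2=\theta\sum_nc_nq_n^2\le\sum_nc_nq_n\,\theta q_{n-1}$$
and
$$\frac{\kappa\beta}{\lambda^2}\sum_nc_nh_n=\frac{\kappa(\lambda-1/\lambda)}{\lambda^2}\,\beta\Sigma\le\frac2\lambda\sum_nc_nq_ns_{n+1}\le2\sum_nc_nq_n\frac{s_{n-1}}\lambda.$$
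Thus $\kappa\sum_nc_ng_n^2\le4\Omega$, which proves (14).

**Conclusion.** Let $A=\sqrt{\psi(S_0)}+\sqrt{5\sum_{n\ne0}c_n\psi(S_n)}$. By (12), (13), (14) and the Cauchy–Schwarz inequality, $\Lambda\le A\sqrt\Omega$. Then (11) gives $G(L)-w(\Delta)\le2aA\sqrt\Omega-a^2\Omega\le A^2$. ∎

### A.2 Proof of Lemma 3

The main step is a packing inequality. If $p_A\ge0$ and $\sum_{A\subseteq\mathcal X}p_A\mathbf 1_A\le1$, then
$$\sum_Ap_A\psi(A)\le30V/\theta,\qquad\sum_Ap_A\psi(A^c)\le15V/\theta.\tag{15}$$
This is an analogue of the little Grothendieck inequality. As in Rietz's proof of that inequality (see [20]), we test a randomly rounded object against a linear function of the randomness. Here the rounding is a Poisson union of sets.

**A random pure mechanism.** By adding weight to singletons, assume $\sum_Ap_A\mathbf 1_A\equiv1$. For $r\in(0,1]$, let the $N_A$ be independent Poisson variables with means $rp_A$. Let $R$ be the union of the sets with $N_A\ge1$. Every point lies outside $R$ with probability $e^{-r}$. The laws of $R$ and $R^c$, divided by $\kappa+1-e^{-r}$ and $\kappa+e^{-r}$ respectively, therefore belong to $T$. Hence
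$$\mathbb E\psi(R)\le(\kappa+r)V,\qquad\mathbb E\psi(R^c)\le(\kappa+1)V.\tag{16}$$

Fix one direction $(\pi,f)$, and write $q_A=\pi(A)$ and $z_A=\pi(\mathbf 1_Af)$. For real coefficients $\alpha_A$, put
$$\xi=\sum_A\alpha_A(N_A-rp_A),\qquad h(x)=r\sum_{A\ni x}p_A\alpha_A.$$
Conditionally on $x\notin R$, the variable $\xi$ has mean $-h(x)$ and variance $r\sum_{A\not\ni x}p_A\alpha_A^2$.

**The first inequality in (15).** Take $r=1/\lambda\le\kappa$ and $F=\kappa+\mathbf 1_R$. Then
$$\mathbb E[\xi\,\pi(Ff)]=e^{-r}\pi(hf)=re^{-r}\sum_Ap_A\alpha_Az_A$$
and
$$\mathbb E[\xi^2\pi(F)]\le r\sum_Ap_A\alpha_A^2\big(1+\kappa-e^{-r}(1-q_A)\big)\le2r\sum_Ap_A\alpha_A^2(\kappa+q_A).$$
Use (3) with $a=\xi$ and $\alpha_A=e^{-r}z_A/(2(\kappa+q_A))$. This gives
$$\mathbb E\,G(F)\ge\frac{re^{-2r}}2\sum_Ap_A\frac{z_A^2}{\kappa+q_A}.$$
The set $R$ does not depend on the direction, so we may sum over directions. By (16),
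$$\sum_Ap_A\psi(A)\le2e^{2}(\kappa+r)V/r\le4e^2V/\theta\le30V/\theta.$$

**The second inequality in (15).** Take $r=1$, $F=\kappa+\mathbf 1_{R^c}$ and $a=-\xi-\pi(h)$. Then
$$\mathbb E[a\,\pi(Ff)]=e^{-1}\sum_Ap_A\alpha_Az_A$$
and
$$\mathbb E[a^2\pi(F)]=\kappa\Big(\sum_Ap_A\alpha_A^2+\pi(h)^2\Big)+e^{-1}\Big(\operatorname{Var}_\pi h+\sum_Ap_A\alpha_A^2(1-q_A)\Big).$$
By the Cauchy–Schwarz inequality,
$$h(x)^2\le\sum_Ap_A\alpha_A^2,\qquad(h(x)-h(x'))^2\le2\sum_Ap_A\alpha_A^2\,|\mathbf 1_A(x)-\mathbf 1_A(x')|.$$
The second bound gives $\operatorname{Var}_\pi h\le2\sum_Ap_A\alpha_A^2(1-q_A)$. Hence
$$\mathbb E[a^2\pi(F)]\le2\sum_Ap_A\alpha_A^2(\kappa+1-q_A).$$
Choose $\alpha_A=e^{-1}z_A/(2(\kappa+1-q_A))$, apply (3), and sum over directions. Since $z_{A^c}=-z_A$, inequality (16) yields
$$\sum_Ap_A\psi(A^c)\le2e^2V/\theta\le15V/\theta.$$

**The measure $\nu$.** By (15) and linear programming duality, there is a nonnegative measure $\eta$ of mass at most $45V/\theta$ such that $\psi(A)+\psi(A^c)\le\eta(A)$ for every $A$.

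Applying (6) to $S=\{b<0\}$ shows that the negative part of $b$ has mass at most $\kappa V$. So $|b|$ has mass at most $(1+2\kappa)V\le2V/\theta$.

The measure $(\eta+|b|)/K+\tau/(6\sigma^2)$ therefore has mass at most $0.97$. Any probability measure $\nu$ that dominates it has the required properties. ∎
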